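\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Pin}{\boldsymbol{\Pi}_{\mathrm{in}}}
\newcommand{\Pout}{\boldsymbol{\Pi}_{\mathrm{out}}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}

\title{Communication Limits of Distributed Gaussian Inference:\\ Variances Are Exponentially Harder than Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

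\begin{abstract}
This paper studies how much the agents of a distributed linear Gaussian model must communicate to learn their posterior variances. Gaussian belief propagation (BP) returns exact means when it converges, but its variances are generally wrong, and exact alternatives such as the path-sum method have resisted efficient distributed implementation. It is shown that the obstacle is intrinsic. On networks of degree at most four with signal-to-noise ratio at most $\kappa-1$, the means can be computed to fixed accuracy in $O(\sqrt\kappa)$ rounds. In contrast, every deterministic algorithm that finds all variances within a factor of two needs $\exp(\kappa^{1/4-o(1)})$ bits per link, or that many continuously computed real numbers. For an algorithm defined by its fixed points, as BP is, the bound applies to the size of a single message, however many iterations are allowed. Flooding gives the upper bound $\exp(O(\sqrt\kappa))$. Randomization removes the exponential cost, but relative error $\epsilon$ requires $\Omega(\epsilon^{-2})$ bits per link already when $\kappa$ is polylogarithmic in $1/\epsilon$. In that regime, sampling is therefore optimal up to polylogarithmic factors. Both lower bounds hold on a known topology, for models on which the mean iteration of Gaussian BP has spectral radius zero.
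\end{abstract}

\section{Introduction}

An agent in a sensor network, a power grid, or a team of robots needs both an estimate of its state and a measure of how reliable that estimate is. Under a linear Gaussian model these are the posterior mean and the posterior variance. In a large network, both should be obtained by exchanging short messages between neighbors.

Gaussian belief propagation (BP) is the standard algorithm for this task. When it converges its means are exact, but on graphs with loops its variances generally are not \citep{weiss,walksum}. For linear Gaussian models, \citet{du} proved that the message information matrices always converge to a unique limit, and that the means converge precisely when a matrix $\m Q$ built from this limit has spectral radius below one. The variances of BP thus always converge, though usually to the wrong values.

Many corrections have been proposed. They include embedded trees \citep{sudderth}, linear response \citep{welling}, generalized BP \citep{yedidia}, feedback message passing \citep{liu}, and extended neighborhoods \citep{yang}. The path-sum method \citep{giscard} is exact for every valid Gaussian model. For all of these methods, the cost of exactness grows with the size or the loop structure of the graph. \citet{du} point out that it is unclear how to make the path-sum method distributed, and they propose using it to design modifications of BP that remain parallel and local. This raises a basic question: can any algorithm with messages comparable to those of BP compute the variances correctly, at least on the networks where BP itself converges quickly?

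This paper gives a negative answer. Consider factor graphs of degree at most four whose signal-to-noise ratio (SNR) is at most $\kappa-1$. The means, or any one prescribed variance, can be computed to fixed accuracy in $O(\sqrt\kappa)$ rounds with one number per message. We prove that a deterministic algorithm that finds \emph{all} variances within a factor $\phi$, where $1\le\phi\le\kappa^{1/5}$, needs
\[
\exp\left(\frac{c\,\kappa^{1/4}}{\phi\sqrt{\log\kappa}}\right)
\]
bits or real numbers per link (Theorem~\ref{thm:det}). So no modification of BP with polynomial overhead can guarantee even the order of magnitude of the variances. For randomized algorithms, we prove that relative error $\epsilon$ costs $\Omega(\epsilon^{-2})$ bits per link once $\kappa\ge\log^5(1/\epsilon)$ (Theorem~\ref{thm:rand}). This is the dependence on $\epsilon$ achieved by averaging posterior samples \citep{papandreou}.

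The proofs divide a network into two halves joined by $2k$ links and hide a $k\times k$ matrix in each half. The difficulty is to make $k^2$ parameters matter at constant accuracy when both the degree and the SNR are small. Spreading a signal over $k^2$ coefficients and collecting it again attenuates it by a power of $k$, and the obvious ways of compensating raise $\kappa$ to a power of $k$. We introduce a class of linear Gaussian models in which correlations travel like waves through a lossless circuit, and for which both the true covariance and the BP fixed point have closed forms. We then program these circuits using the recursion with which \citet{openai} recently solved the unitary synthesis problem of quantum computation. The result is a network whose SNR is only polylogarithmic in $k$.

Hardness results for related quantities, such as effective resistances and the trace of a matrix inverse, are known in the centralized setting \citep{musco,dwaraknath}. They are conditional on the hardness of triangle detection, and the overhead they establish is polynomial in $1/\epsilon$. The bounds here are unconditional, and the deterministic one holds at constant accuracy.

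Section~\ref{sec:problem} defines the model and the classes of algorithms. Section~\ref{sec:rot} constructs the networks and solves Gaussian BP on them. Section~\ref{sec:analysis} proves the lower and upper bounds. Section~\ref{sec:rel} relates them to earlier work, and Section~\ref{sec:concl} concludes.

\textit{Notation}: Matrices and vectors are set in boldface, and $\m e_i$ is the $i$-th coordinate vector. The transpose, adjoint, and spectral radius of $\m X$ are $\m X^T$, $\m X^H$, and $\rho(\m X)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and a contraction is a matrix of norm at most one. We write $\m X\preceq\m Y$ if $\m Y-\m X$ is positive semidefinite (p.s.d.), and $(\m u;\m v)$ for a stacked vector. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\section{Problem Statement and Communication Model}\label{sec:problem}

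Let $G$ be a factor graph with variable nodes $i$ and factor nodes $f_n$, and let $\B(\cdot)$ denote the neighbors of a node. The observation at $f_n$ is
\begin{equation}\label{eq:model}
\m y_n=\sum_{i\in\B(f_n)}\m A_{n,i}\,x_i+\m z_n ,
\end{equation}
where the $x_i\sim\mathcal N(0,W_i)$ and $\m z_n\sim\mathcal N(\m 0,\m R_n)$ are independent, $W_i>0$, and $\m R_n\succ\m 0$. The variables are scalar, so our lower bounds apply to vector-valued models as well. With stacked coefficients $\m A$ and block diagonal $\m W$ and $\m R$, the posterior information matrix, covariance, and mean are
\[
\m J=\m W^{-1}+\m A^T\m R^{-1}\m A,\qquad \Sig=\m J^{-1},\qquad \widehat{\m x}=\Sig\m A^T\m R^{-1}\m y .
\]
For $\kappa>1$, we call \eqref{eq:model} a \emph{$\kappa$-model} if every node of $G$ has degree at most four and
\begin{equation}\label{eq:snr}
\m A^T\m R^{-1}\m A\preceq(\kappa-1)\m W^{-1}.
\end{equation}
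The spectrum of $\m W^{1/2}\m J\m W^{1/2}$ then lies in $[1,\kappa]$. Throughout, we put
\[
\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]

The fixed-point equations for the message precisions of Gaussian BP are
\begin{equation}\label{eq:bp}
\begin{gathered}
J_{i\to f_n}=W_i^{-1}+\sum_{f_l\in\B(i)\setminus f_n}J_{f_l\to i},\qquad
J_{f_n\to i}=\m A_{n,i}^T\m M_{n,i}^{-1}\m A_{n,i},\\
\m M_{n,i}=\m R_n+\sum_{j\in\B(f_n)\setminus i}J_{j\to f_n}^{-1}\m A_{n,j}\m A_{n,j}^T ,
\end{gathered}
\end{equation}
and the BP variance is $P_i=(W_i^{-1}+\sum_{f_n\in\B(i)}J_{f_n\to i})^{-1}$. When every $\m A_{n,i}$ is nonzero, \eqref{eq:bp} has a unique positive solution, which is reached from every nonnegative initialization \citep{du}. At this solution the means of the variable-to-factor messages obey $\m v^{(\ell)}=-\m Q\m v^{(\ell-1)}+\m b$ for a fixed vector $\m b$, where
\begin{equation}\label{eq:Q}
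\m Q_{i\to f_n,\;j\to f_l}=J_{i\to f_n}^{-1}\m A_{l,i}^T\m M_{l,i}^{-1}\m A_{l,j}
\quad\text{for } f_l\in\B(i)\setminus f_n,\ j\in\B(f_l)\setminus i,
\end{equation}
and all other entries vanish. The belief means converge to $\widehat{\m x}$ from every initialization if and only if $\rho(\m Q)<1$ \citep{du}.

Each node of $G$ is a processor with unlimited computing power and memory, and each edge is a link. We consider a family of models with a common graph and common priors. The family is known to every node. The \emph{local data} $\{\m A_{n,i}\}_i$, $\m R_n$, and $\m y_n$ of the actual model are known only to $f_n$. Each variable node $i$ must estimate $\Sig_{i,i}$. The following definition covers both terminating algorithms and fixed-point algorithms.

\begin{definition}\label{def:det}
A \emph{deterministic scheme of size $s$} assigns a label to each edge and a real output $\widehat v_i$ to each variable node. The labels lie in $\{0,1\}^s$ for a \emph{digital} scheme and in $\mathbb R^s$ for an \emph{analog} scheme. Each node has its own rule, which is an arbitrary condition on its local data, the labels of its edges, and its output. A \emph{solution} is an assignment that satisfies all the rules. The scheme is \emph{$\phi$-accurate} on a family if every model in the family has a solution, and every solution satisfies
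\[
\Sig_{i,i}/\phi\le\widehat v_i\le\phi\,\Sig_{i,i}\quad\text{for all } i .
\]
For an analog scheme we also require that one solution per model can be selected so that its labels depend continuously on the model.
\end{definition}

\begin{remark}\label{rem:cover}
A deterministic algorithm that runs for $t$ rounds, with $B$ bits per message, is a digital scheme of size $2tB$. The label of an edge is its whole history, and the rule says that the node has followed the algorithm. If each message instead consists of $B$ real numbers computed by continuous functions, the scheme is analog. Some regularity is necessary here, because one real number can encode arbitrarily many.

For an iteration whose answer is read from a fixed point, the label is just the pair of messages on the edge, and the rules are the fixed-point equations. The size is then $2B$, whatever the number of iterations, the schedule, or the damping. A fixed point of continuous equations that is unique and locally bounded depends continuously on the data. For example, \eqref{eq:bp} is an analog scheme of size two.
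\end{remark}

\begin{definition}\label{def:rand}
A \emph{randomized algorithm of size $s$} runs for $t$ rounds with $B$ bits per message, where $s=2tB$. The nodes may share unlimited randomness. It has \emph{relative error $\epsilon$} on a family if $\mathbb E(\widehat v_i-\Sig_{i,i})^2\le\epsilon^2\Sig_{i,i}^2$ for every model in the family and every $i$.
\end{definition}

The variances do not depend on $\m y$, so we fix $\m y=\m 0$ in the lower bounds.

\section{Gaussian BP on Rotation Networks}\label{sec:rot}

A \emph{rotation network} consists of finitely many wires and gates. Gate $n$ has two input wires, two output wires, all distinct, and a $2\times2$ rotation matrix $\m O_n$. Each wire is an input of at most one gate and an output of at most one gate. Directed cycles are allowed.

Let $\m T$ be the matrix, indexed by wires, that has the block $\m O_n$ in the output rows and input columns of gate $n$, and zeros elsewhere. It advances a signal by one gate. The matrices $\Pin=\m T^T\m T$ and $\Pout=\m T\m T^T$ are the coordinate projections onto the wires that are inputs and outputs of gates, respectively.

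We attach a variable to each wire and a factor to each gate by setting
\begin{equation}\label{eq:rotmodel}
\m y_n=\m x_{\mathrm{out}(n)}-\m O_n\m x_{\mathrm{in}(n)}+\m z_n,\qquad
\m R_n=\frac{1-\gamma^2}{\gamma}\m I_2,\qquad
W_i^{-1}=1-\frac{\gamma\,|\B(i)|}{1+\gamma}.
\end{equation}
Factor nodes have degree four, and variable nodes have degree at most two.

\begin{lemma}\label{lem:rot}
The model \eqref{eq:rotmodel} is a $\kappa$-model, and
\begin{equation}\label{eq:cov}
\Sig_{i,i}=1+2\sum_{j\ge1}\gamma^j(\m T^j)_{i,i}.
\end{equation}
Gaussian BP returns $P_i=1$ for every $i$. Moreover $\|\m Q\|\le\gamma$, and $\m Q^j=\m 0$ whenever $\m T^j=\m 0$.
\end{lemma}

\begin{proof}
From \eqref{eq:rotmodel},
\[
\m A^T\m R^{-1}\m A=\frac{\gamma}{1-\gamma^2}(\Pin+\Pout-\m T-\m T^T),\qquad
\m W^{-1}=\m I-\frac{\gamma}{1+\gamma}(\Pin+\Pout).
\]
The first matrix is at most $\frac{4\gamma}{1-\gamma^2}\m I$ and the second is at least $\frac{1-\gamma}{1+\gamma}\m I$. The ratio of these constants is $4\gamma/(1-\gamma)^2=\kappa-1$, which gives \eqref{eq:snr}. Adding the two matrices and using $\Pout\m T=\m T$,
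\[
\m J=\m I+\frac{\gamma^2(\Pin+\Pout)-\gamma(\m T+\m T^T)}{1-\gamma^2}
=(\m I-\gamma\m T)^T(\m I-\gamma^2\m T\m T^T)^{-1}(\m I-\gamma\m T).
\]
With $\m K=\m I-\gamma\m T$ we have $\m I-\gamma^2\m T\m T^T=\m K+\m K^T-\m K\m K^T$. Hence $\Sig=\m K^{-1}+(\m K^T)^{-1}-\m I$, and the Neumann series gives \eqref{eq:cov}.

Next put $\beta=\gamma/(1+\gamma)$. We claim that $J_{f_n\to i}=\beta$ and $J_{i\to f_n}=1-\beta=1/(1+\gamma)$ solve \eqref{eq:bp}. The first equation holds by the choice of $W_i$. The four vectors $\m A_{n,j}$ of a gate form two orthonormal bases of $\mathbb R^2$, so
\[
\m M_{n,i}=\m R_n+(1+\gamma)(2\m I_2-\m A_{n,i}\m A_{n,i}^T),\qquad
\m M_{n,i}\m A_{n,i}=\beta^{-1}\m A_{n,i}.
\]
This proves the claim, and $P_i=1$ follows.

The entry \eqref{eq:Q} now equals $\gamma\m A_{l,i}^T\m A_{l,j}$. It vanishes when $i$ and $j$ are both inputs or both outputs of gate $l$. Messages sent along the direction of the wires therefore decouple from those sent against it. On the former, $-\m Q$ acts as $\gamma\Pin\m T$ on the range of $\Pin$. On the latter, it acts as $\gamma\Pout\m T^T$ on the range of $\Pout$. Finally, $(\Pin\m T)^j=\Pin\m T^j$ and $(\Pout\m T^T)^j=\Pout(\m T^T)^j$.
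\end{proof}

A \emph{circuit of depth $h$} is a rotation network arranged in $h$ layers on a set of parallel lines. Each layer pairs up the lines and applies a rotation, possibly the identity, to each pair. Thus each line consists of $h+1$ wires. Some of the initial wires are designated as input ports and some of the final wires as output ports. The \emph{transfer matrix} is the corresponding submatrix of the product of the layers. The \emph{layout} of a circuit consists of everything except its angles.

\begin{proposition}\label{prop:synth}
Let $k\ge3$ and $0<\eta\le1/2$. There is a layout of depth at most $C\log^2k\cdot\log(\eta^{-1}\log k)$, and a continuous choice of its angles as functions of a real $k\times k$ contraction $\m X$, such that the transfer matrix is exactly $(1-\eta)\m X$.
\end{proposition}

\begin{proof}
The proof occupies Appendices A and B.
\end{proof}

We now close two circuits into a ring. Take a layout of depth $h$ whose angles can be chosen continuously to give the transfer matrix $\alpha\m X$ for every $k\times k$ contraction $\m X$, where $0<\alpha\le1$ is fixed. Given contractions $\m X$ and $\m Y$, build a \emph{left} circuit with transfer matrix $\alpha\m X$ and a \emph{right} circuit with transfer matrix $\alpha\m Y^T$. Identify the output ports of the left circuit with the input ports of the right one.

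Let $a_1,\dots,a_k$ be the input ports of the left circuit, and $b_1,\dots,b_k$ the output ports of the right circuit. For each $i$, add four wires $b_i',p_i,p_i',d_i$ and two gates:
\begin{equation}\label{eq:probe}
(b_i,b_i')\xrightarrow{\ \m H\ }(p_i,p_i')\xrightarrow{\ \m H^T\ }(d_i,a_i),\qquad
\m H=\frac1{\sqrt2}\begin{bmatrix}1&-1\\1&1\end{bmatrix}.
\end{equation}
We call the $p_i$ \emph{probes}. Denote the resulting model \eqref{eq:rotmodel} by $\mathcal M(\m X,\m Y)$. As $\m X$ and $\m Y$ vary, these models form a \emph{ring family of order $k$}. Its \emph{length} is $L=2h+2$ and its \emph{gain} is $g=\alpha^2\gamma^L\in(0,1)$. All its members have the same graph and the same priors.

\begin{lemma}\label{lem:ring}
In $\mathcal M(\m X,\m Y)$ we have $\m Q^{L+3}=\m 0$, and the variance of the probe $p_i$ is
\begin{equation}\label{eq:v}
v_i(\m X,\m Y)=1-g\,\langle\m X\m e_i,\m Y\m e_i\rangle .
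\end{equation}
\end{lemma}

\begin{proof}
A signal on a wire that feeds no gate is annihilated by $\m T$. Since $\m H^T\m H=\m I$, a signal on $b_j$ moves to $d_j$ in two steps and disappears in the third. Whatever survives of a signal on any other wire arrives on the $b_j$ within $L$ steps. Hence $\m T^{L+3}=\m 0$, and so $\m Q^{L+3}=\m 0$.

Now start with a unit signal on $p_i$. After one step, its surviving part is $-1/\sqrt2$ on $a_i$. After $2h$ more steps, it is $-\alpha^2(\m Y^T\m X)_{j,i}/\sqrt2$ on each $b_j$. One more step gives
\[
(\m T^L)_{p_i,p_i}=-\tfrac12\alpha^2(\m Y^T\m X)_{i,i}.
\]
The signal then moves to the $d_j$ and disappears, so it visits $p_i$ at no other positive time. Substitution in \eqref{eq:cov} gives \eqref{eq:v}.
\end{proof}

\begin{corollary}\label{cor:param}
There are absolute constants $c_1>0$ and $\kappa_0$ with the following property. For $\kappa\ge\kappa_0$ and $1\le\phi\le\kappa^{1/5}$, put
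\[
\eta=\frac1{16\phi^2},\qquad
k^\ast(\kappa,\phi)=\left\lfloor\exp\left(\frac{c_1\kappa^{1/4}}{\phi\sqrt{\log\kappa}}\right)\right\rfloor .
\]
For every $3\le k\le k^\ast(\kappa,\phi)$ there is a ring family of $\kappa$-models of order $k$, with length $L\le\sqrt\kappa$ and gain $g\ge1-3\eta$.
\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:synth}, so that $\alpha=1-\eta$. For $c_1\le1$ and large $\kappa$ we have $\eta^{-1}\log k\le\kappa$. Therefore
\[
L\le C\log^2k\,\log\kappa\le Cc_1^2\sqrt\kappa/\phi^2\le\eta\sqrt\kappa/2
\]
if $c_1$ is small enough. Since $1-\gamma\le2/\sqrt\kappa$, we obtain $\gamma^L\ge1-\eta$ and $g\ge(1-\eta)^3\ge1-3\eta$.
\end{proof}

These models are very favorable to Gaussian BP as far as the means are concerned. They have $\rho(\m Q)=0$, and if the precisions are initialized at the constants found in Lemma~\ref{lem:rot}, the means are exact after $O(\sqrt\kappa)$ iterations.

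\section{Communication Analysis}\label{sec:analysis}

Divide the factor graph of a ring family into two sides. The left side contains the gates of the left circuit and all its wires except the ports. The right side contains everything else, including the probes. Exactly $2k$ edges cross this \emph{cut}, one at each port of the left circuit. The local data on the left depend only on $\m X$, and those on the right only on $\m Y$. Our lower bounds use only the traffic on the cut, so they remain valid if communication within each side is free.

\subsection{Lower Bound for Deterministic Schemes}

\begin{lemma}\label{lem:cut}
Consider a ring family of order $k\ge3$ and gain $g$, and let $0<\eta\le1/8$. If a digital or analog scheme of size $s\le\eta^2k/8$ is $\phi$-accurate on the family, then
\begin{equation}\label{eq:ratio}
\phi^2\ge\frac{1-g/2}{1-g(1-2\eta)} .
\end{equation}
\end{lemma}

\begin{proof}
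For each contraction $\m X$, select a solution for $\mathcal M(\m X,\m X)$, and let $\tau(\m X)$ be its list of labels on the cut. In the analog case, choose the selection so that $\tau$ is continuous. We will find $\m X$, $\m Y$, and $i$ such that
\begin{equation}\label{eq:goal}
\tau(\m X)=\tau(\m Y),\qquad \|\m Y\m e_i\|^2\ge1-2\eta,\qquad \langle\m X\m e_i,\m Y\m e_i\rangle\le\tfrac12 .
\end{equation}
Given these, combine the left side of the solution for $\mathcal M(\m X,\m X)$ with the right side of the solution for $\mathcal M(\m Y,\m Y)$. They agree on the cut, so the result is a solution for $\mathcal M(\m X,\m Y)$. The same output of $p_i$ is then at least $v_i(\m X,\m Y)/\phi$ and at most $\phi\,v_i(\m Y,\m Y)$. By \eqref{eq:v}, this gives \eqref{eq:ratio}.

\emph{Digital schemes.} Let $\m O$ be Haar distributed on $SO(k)$. A function of $\m O$ that is $\lambda$-Lipschitz in the Frobenius norm exceeds its mean by $u$ with probability at most $\exp(-(k-2)u^2/(24\lambda^2))$ \citep[Theorem 5.17]{meckes}. The trace has mean zero and is $\sqrt k$-Lipschitz, so
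\[
\Pr(\tr\m O>k/2)\le e^{-k(k-2)/96}\le e^{-k^2/288}.
\]
Take a maximal subset of $SO(k)$ whose distinct members satisfy $\tr(\m X^T\m Y)\le k/2$. By maximality, the sets $\{\m O:\tr(\m X^T\m O)>k/2\}$ around its members cover $SO(k)$. It therefore has at least $e^{k^2/288}$ members. On the other hand, $\tau$ takes at most $2^{2ks}\le2^{k^2/256}<e^{k^2/288}$ values. So two distinct members $\m X,\m Y$ have the same labels on the cut. Their columns are unit vectors, and $\sum_i\langle\m X\m e_i,\m Y\m e_i\rangle\le k/2$. Hence \eqref{eq:goal} holds for some $i$.

\emph{Analog schemes.} Put $m=\lceil\eta k\rceil$ and $r=k-m+1\ge(1-\eta)k$. There is a linear space $\mathcal S$ of real $k\times k$ matrices, of dimension $m^2$, whose nonzero members have rank at least $r$ \citep{roth}. To construct it, fill each diagonal of length $l\ge r$ with the values at $1,\dots,l$ of a polynomial of degree at most $l-r$, and fill the shorter diagonals with zeros. The dimension is $m+2\sum_{j<m}j=m^2$. In a nonzero member, the lowest nonzero diagonal has at least $r$ nonzero entries, and their rows and columns form a nonsingular triangular submatrix.

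By compactness, the $r$-th largest singular value is at least some $\delta>0$ on the unit sphere of $\mathcal S$. On this sphere define
\[
\m Y(\m M)=\m M(\m M^T\m M+\eta\delta^2\m I)^{-1/2}.
\]
This map is odd and continuous, and its values are contractions. At least $r$ squared singular values of $\m Y(\m M)$ are at least $1/(1+\eta)$. Its squared Frobenius norm is therefore at least $(1-2\eta)k$.

The map $\m M\mapsto\tau(\m Y(\m M))$ is continuous from a sphere of dimension $m^2-1$ to $\mathbb R^{2ks}$, and $2ks<m^2$. By the Borsuk--Ulam theorem, it takes the same value at some $\m M$ and $-\m M$. Set $\m Y=\m Y(\m M)$ and $\m X=-\m Y$, and let $i$ index a longest column of $\m Y$. Then \eqref{eq:goal} holds.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:det}
There is an absolute constant $c>0$ such that, for all sufficiently large $\kappa$ and all $1\le\phi\le\kappa^{1/5}$, there is a family of $\kappa$-models on one factor graph with the following properties.
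\begin{enumerate}
\item Every model has $\m Q^j=\m 0$ for all $j\ge\sqrt\kappa+3$. In particular, Gaussian BP converges to the exact means.
\item Every digital or analog scheme that is $\phi$-accurate on the family has size
\[
s\ge\exp\left(\frac{c\,\kappa^{1/4}}{\phi\sqrt{\log\kappa}}\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take the family of Corollary~\ref{cor:param} with $k=k^\ast(\kappa,\phi)$. The first property follows from Lemma~\ref{lem:ring}. Since $g\ge1-3\eta$, the denominator in \eqref{eq:ratio} is at most $5\eta$, while the numerator is at least $1/2$. The right side is thus at least $1/(10\eta)=1.6\,\phi^2$, so \eqref{eq:ratio} fails. By Lemma~\ref{lem:cut},
\[
s>\eta^2k^\ast/8 .
\]
Here $\eta^{-2}\le256\kappa$, whereas $\log k^\ast\ge c\kappa^{1/20}/\sqrt{\log\kappa}$. For large $\kappa$, the factor $\eta^2/8$ is absorbed by replacing $c_1$ with $c_1/2$ in the exponent.
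\end{proof}

\begin{remark}\label{rem:exact}
The matrix $\m X/k$ has an elementary circuit of depth $O(\log k)$, described in Appendix B. Applying Lemma~\ref{lem:cut} to it with $\eta=1/8$ shows that \emph{exact} variances require size greater than $k/512$, for every $k\ge3$ and every $\kappa>1$. However, the gain of this family is below $k^{-2}$, so its probe variances are all nearly one. Proposition~\ref{prop:synth} is what turns this tiny discrepancy into an arbitrarily large factor.
\end{remark}

\subsection{Lower Bound for Randomized Algorithms}

\begin{theorem}\label{thm:rand}
There is an absolute constant $c>0$ such that, for all sufficiently large $\kappa$ and all sufficiently small $\epsilon$, there is a family of $\kappa$-models on one factor graph, with the first property of Theorem~\ref{thm:det}, on which every randomized algorithm with relative error $\epsilon$ has size
\[
s\ge c\,\min\left\{\epsilon^{-2},\ \exp\left(\frac{c\,\kappa^{1/4}}{\sqrt{\log\kappa}}\right)\right\}.
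\]
\end{theorem}

\begin{proof}
Take the family of Corollary~\ref{cor:param} with $\phi=1$ and
\[
k=\min\{k^\ast(\kappa,1),\lfloor(200\epsilon)^{-2}\rfloor\}.
\]
Then $g\ge1/2$, and $k$ exceeds any prescribed absolute constant. We show that $s\ge k/32$.

Let $\Gam$ and $\Gam'$ be independent $k\times k$ matrices of independent standard normal entries, with columns $\bxi_i$ and $\bxi_i'$. Set $\m X=\Gam/(3\sqrt k)$ if this is a contraction, and $\m X=\m 0$ otherwise. Define $\m Y$ from $\Gam'$ in the same way. Since $\Pr(\|\Gam\|>3\sqrt k)\le e^{-k/2}$ \citep{davidson}, the event $\mathcal E$ that either matrix is replaced by zero has probability at most $2e^{-k/2}$.

Run the algorithm on $\mathcal M(\m X,\m Y)$, and let $\widehat v_i$ be the output of $p_i$. We use $\widehat w_i=9k(1-\widehat v_i)/g$ to estimate $w_i=\langle\bxi_i,\bxi_i'\rangle$. By \eqref{eq:v}, the quantity $9k(1-v_i)/g$ equals $w_i$ outside $\mathcal E$ and vanishes on $\mathcal E$. Also $v_i\le2$ and $\mathbb Ew_i^4\le9k^2$. Hence, for large $k$,
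\begin{equation}\label{eq:mseup}
\big(\mathbb E(\widehat w_i-w_i)^2\big)^{1/2}\le36k\epsilon+\big(18k^2e^{-k/2}\big)^{1/4}\le\tfrac12\sqrt k .
\end{equation}

Let $\Theta$ consist of all the random bits of the algorithm and all the messages on the cut. For fixed random bits, the gluing argument of Lemma~\ref{lem:cut} shows that the pairs $(\Gam,\Gam')$ producing given cut messages form a product set. Thus $\Gam$ and $\Gam'$ are conditionally independent given $\Theta$. Moreover, $\widehat w_i$ is a function of $(\Theta,\Gam')$. Let $\m S_i$ and $\m S_i'$ be the conditional covariance matrices of $\bxi_i$ and $\bxi_i'$ given $\Theta$. Then
\begin{equation}\label{eq:mselow}
\mathbb E(\widehat w_i-w_i)^2\ge\mathbb E\operatorname{Var}(w_i\mid\Theta,\Gam')
=\mathbb E\big[(\bxi_i')^T\m S_i\bxi_i'\big]\ge\mathbb E\tr(\m S_i\m S_i').
\end{equation}
Let $\m N_i$ be the positive part of $\m I-\m S_i$, so that $\m S_i\succeq\m I-\m N_i\succeq\m 0$, and define $\m N_i'$ likewise. The trace of a product of two p.s.d. matrices is nonnegative, so
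\begin{equation}\label{eq:trace}
\tr(\m S_i\m S_i')\ge\tr\big((\m I-\m N_i)(\m I-\m N_i')\big)\ge k-\tr\m N_i-\tr\m N_i' .
\end{equation}

The Gaussian law maximizes entropy for a given covariance. Therefore a law whose covariance has eigenvalues $\lambda_j$ has Kullback--Leibler divergence at least $\frac12\sum_j(\lambda_j-1-\log\lambda_j)$ from $\mathcal N(\m 0,\m I)$. Every term of this sum is nonnegative, and for $0<\lambda\le1$,
\[
1-\lambda\le\tfrac14+(1-\lambda)^2\le\tfrac14+2(\lambda-1-\log\lambda).
\]
Applying this to the conditional law of $\bxi_i$ and averaging gives
\[
\mathbb E\tr\m N_i\le k/4+4I(\bxi_i;\Theta),
\]
where $I$ denotes mutual information. The same bound holds for $\m N_i'$. The $2k$ columns are independent of each other and of the random bits, and the cut carries $2ks$ bits. Hence
\[
\sum_i\big(I(\bxi_i;\Theta)+I(\bxi_i';\Theta)\big)\le I(\Gam,\Gam';\Theta)\le2ks .
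\]
Summing over $i$ and using \eqref{eq:mseup}--\eqref{eq:trace}, we obtain $k^2/4\ge k^2/2-8ks$. Thus $s\ge k/32$.
\end{proof}

\begin{remark}
Suppose that each node is only required to reach relative error $\epsilon$ with probability $2/3$. On the probes, the median of $O(\log(1/\epsilon))$ independent runs, truncated to $[0,2]$, has mean squared error $O(\epsilon^2)$. This is all that the proof uses. The theorem therefore still holds, with the bound divided by $O(\log(1/\epsilon))$.
\end{remark}

\subsection{Upper Bounds}

For comparison we record what standard methods achieve. These are Chebyshev iteration, flooding, and the sampling method of \citet{papandreou}.

\begin{proposition}\label{prop:upper}
Let $\kappa\ge2$, $0<\epsilon\le1/2$, and $r=\lceil\sqrt\kappa\log(2/\epsilon)\rceil$. For the $\kappa$-models on any factor graph, the following hold.
\begin{enumerate}
\item The mean vector, or any one prescribed variance, can be computed to relative error $\epsilon$ in $O(r)$ rounds with one real number per message. The error of the mean is measured in the norm defined by $\m J$.
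\item There are digital and analog schemes of size $\exp(O(r))$ that compute all variances to relative error $O(\epsilon)$.
\item There is a randomized algorithm with relative error $O(\epsilon)$ that uses $O(r/\epsilon^2)$ rounds and $O(r\log\kappa)$ bits per message.
\end{enumerate}
\end{proposition}

\begin{proof}
The details are in Appendix C.
\end{proof}

\begin{corollary}\label{cor:summary}
In the worst case over factor graphs, the least size of a $2$-accurate deterministic scheme for $\kappa$-models lies between $\exp(\kappa^{1/4-o(1)})$ and $\exp(O(\sqrt\kappa))$. Randomized algorithms attain any fixed relative error with size $O(\kappa\log\kappa)$. If $\log^5(1/\epsilon)\le\kappa\le\log^{O(1)}(1/\epsilon)$, then the least size of a randomized algorithm with relative error $\epsilon$ is $\epsilon^{-2}$ up to polylogarithmic factors, as $\epsilon\to0$.
\end{corollary}

\section{Relationships with Existing Methods and Bounds}\label{sec:rel}

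\subsection{Relationship with the Path-Sum Method and Loop Corrections}

The path-sum method writes each entry of $\Sig$ as a finite continued fraction over simple paths and cycles \citep{giscard}. \citet{du} interpret Gaussian BP as a truncation that omits the longer cycles. On rotation networks this is explicit: BP retains the first term of \eqref{eq:cov}, and the remaining terms are the loop corrections.

Any implementation of the path-sum method by continuous message updates is a $1$-accurate analog scheme. By Remark~\ref{rem:exact}, its communication per link cannot be bounded in terms of the degree and the SNR. Theorem~\ref{thm:det} shows that settling for a constant factor still leaves an exponential cost, however the cycles are selected, grouped, or resummed. The same conclusion applies to the other corrections listed in the introduction, whenever they are run deterministically and their messages are routed over the links of the network. These are worst-case statements, and they do not limit the success of those methods on special topologies.

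\subsection{Relationship with Known Lower Bounds}

The gluing step in Lemma~\ref{lem:cut} is the classical fooling-set argument \citep{kushilevitz}, and Definition~\ref{def:det} resembles the proof labeling schemes of \citet{korman}. Lower bounds for smooth real-valued messages go back to \citet{abelson}. Theorem~\ref{thm:rand} rests on the hardness of estimating inner products, which is familiar from the gap-Hamming problem \citep{chakrabarti}. The contribution here is that these obstructions occur, at full strength, in the posterior variances of a bounded-degree model whose SNR is polylogarithmic in the size of the cut.

For distributed Laplacian systems, \citet{forster} prove a lower bound in terms of the size and diameter of the network, without a bound on the condition number. That result concerns the solution of a single linear system, which is the easy task in our setting. On the algorithmic side, leverage scores are estimated by solving $\widetilde O(\epsilon^{-2})$ systems with random right-hand sides, both centrally \citep{spielman} and in networks \citep{devos}. For general linear Gaussian models, Theorems~\ref{thm:det} and~\ref{thm:rand} show that both the randomness and the factor $\epsilon^{-2}$ of this approach are needed.

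\subsection{Relationship with Unitary Synthesis}

\citet{aaronson} asked whether every unitary on $n$ qubits can be implemented efficiently with the help of a suitable Boolean oracle. \citet{openai} proved that it can, and \citet{berry} reduced the resources to $O(n)$ queries and $\widetilde O(n^2)$ qubits. The lines of our circuits play the role of basis states, so $k$ corresponds to $2^n$.

The recursion in Appendix A is that of \citet{openai}, including the feedback identity, the two encodings, the multiset argument, and the amplification step. The resulting depth is comparable to the qubit count of \citet{berry}, and we claim no new result on quantum circuits. A full proof is included because we need a depth bound in a different circuit model. Appendix B adds the exactness and continuity required by the lower bounds.

\section{Conclusions}\label{sec:concl}

This paper has shown that the incorrect variances of Gaussian BP reflect a limit of distributed inference itself. On networks of degree four where BP finds the exact means in $O(\sqrt\kappa)$ iterations, every deterministic scheme needs $\exp(\kappa^{1/4-o(1)})$ bits or real numbers per link to approximate all variances within a constant factor. Randomized algorithms avoid this cost, but in general they cannot improve on the Monte Carlo dependence on the accuracy.

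Two quantitative questions remain open. The first is the exponent of $\kappa$ in the deterministic bound, which lies between $1/4$ and $1/2$. Depth $O(\log k)$ in Proposition~\ref{prop:synth}, for fixed $\eta$, would show that flooding attains the optimal exponent. The second is whether randomized algorithms need the product $\sqrt\kappa/\epsilon^2$. Our bounds also concern the worst node of a specially designed network. The error averaged over all nodes, and the cost on planar or geometric networks, may behave differently.

\appendix
\section*{Appendix A.}

In this appendix a \emph{complex circuit} may use arbitrary $2\times2$ unitary gates. A class of matrices is \emph{realized in depth $h$} if a single layout of depth at most $h$ has every member of the class as a transfer matrix. Idle lines receive identity gates, and a spare line is added if the number of lines is odd. Every transfer matrix is a contraction. We use four elementary properties.

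\medskip
\noindent P A.1: Connecting two circuits in series through their ports, with all other lines kept separate, multiplies the transfer matrices and adds the depths. Placing circuits side by side gives the direct sum, at the largest of their depths. Reversing a circuit and inverting its gates gives the adjoint.

\medskip
\noindent P A.2: The columns in $\mathbb C^d$ of norm at most one are realized in depth $O(\log2d)$. One gate discards the excess amplitude, and a binary tree of gates distributes the rest. Rows are obtained by reversal. For nonnegative entries, real rotations suffice.

\medskip
\noindent P A.3: Suppose that a $d'\times d$ matrix has entries $\m M_{a,b}=\m M'_{a,b}\m M''_{a,b}$, where the rows of $\m M'$ and the columns of $\m M''$ have norm at most one. All such matrices are realized in depth $O(\log2dd')$. Split input $b$ into $d'$ branches according to column $b$ of $\m M''$, and merge the $a$-th branches according to row $a$ of $\m M'$. This class contains the permutation matrices.

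\medskip
\noindent P A.4: Let $\m M_1,\dots,\m M_N$ be transfer matrices of equal dimensions and of depth at most $h$, and let $\lambda_j\ge0$ with $\sum_j\lambda_j\le1$. Then $\sum_j\lambda_j\m M_j$ is realized in depth $h+O(\log2N)$. Split each input according to $(\sqrt{\lambda_j})_j$, apply the circuits side by side, and merge with the same weights.

\begin{lemma}\label{lem:unitary}
For all integers $k,r\ge2$ there is a complex layout of depth $O(r\log^2k)$ such that every $k\times k$ unitary matrix is within $C2^{-r}\log k$, in operator norm, of one of its transfer matrices.
\end{lemma}

\begin{proof}
We reduce dimension $d$ to dimension $d-m$, where $m\ge cd$ depends only on $d$. The reduction will add $O(r\log d)$ to the depth and at most $7\cdot2^{-r}$ to the error. After $O(\log k)$ reductions, the dimension is below an absolute constant. There, Givens elimination in a fixed order realizes all unitaries exactly in constant depth.

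\emph{Step 1: a block of small norm.} \citet{bourgain} proved that for every $\delta>0$ there is $c_\delta>0$ such that every sufficiently large $d\times d$ matrix $\m M$ with zero diagonal has a principal submatrix of order at least $c_\delta d$ and norm at most $\delta\|\m M\|$. The complex case follows by treating the real and imaginary parts in turn.

Let $\m U$ be unitary. Apply this result with $\delta=1/4$ to $\m U$ minus its diagonal, which has norm at most two. From the resulting index set choose two disjoint subsets of size $m=\lfloor c_\delta d/2\rfloor$, one for rows and one for columns. After permuting rows and columns, which costs depth $O(\log d)$ by P A.3, we may assume
\[
\m U=\begin{bmatrix}\m U_{11}&\m U_{12}\\ \m U_{21}&\m D\end{bmatrix},\qquad
\m D\in\mathbb C^{m\times m},\quad\|\m D\|\le\tfrac12 .
\]

\emph{Step 2: feedback.} For a diagonal unitary $\m Z$ of order $m$, define
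\begin{align*}
\m S_{\m Z}&=\m U_{11}+\m U_{12}\m Z(\m I-\m D\m Z)^{-1}\m U_{21},\\
\m F_{\m Z}&=\big[\,\m I\quad\m U_{12}\m Z(\m I-\m D\m Z)^{-1}\big],\\
\m E_{\m Z}&=\big[\,\m I\quad\m U_{21}^H\m Z^H(\m I-\m D^H\m Z^H)^{-1}\big].
\end{align*}
For each $\m u$, the equation $\m U(\m u;\m Z\m w)=(\m u';\m w)$ has a unique solution $(\m u',\m w)$, and $\m u'=\m S_{\m Z}\m u$. Comparing norms shows that $\m S_{\m Z}$ is unitary. We claim that
\begin{equation}\label{eq:inter}
\m S_{\m Z}\m E_{\m Z}=\m F_{\m Z}\m U .
\end{equation}
Let $\m x=(\m x_1;\m x_2)$ and $\m y=\m U\m x=(\m y_1;\m y_2)$. Put $\m a=(\m I-\m D^H\m Z^H)^{-1}\m x_2$ and $\m b=(\m I-\m D\m Z)^{-1}\m y_2$. Then $\m U$ maps
\[
\m x+\m U^H(\m 0;\m Z^H\m a)+(\m 0;\m Z\m b)=(\m E_{\m Z}\m x;\ \m a+\m Z\m b)
\]
to
\[
\m y+(\m 0;\m Z^H\m a)+\m U(\m 0;\m Z\m b)=(\m F_{\m Z}\m y;\ \m Z^H\m a+\m b).
\]
This is the feedback equation with $\m w=\m Z^H\m a+\m b$, so \eqref{eq:inter} follows.

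\emph{Step 3: two near-isometries.} Choose positive integers $\nu_1,\dots,\nu_m$ such that different multisets of at most $r$ indices have different sums of the $\nu_j$. This can be done greedily. It suffices that no multiple $u\nu_j$ with $1\le u\le r$ be a signed sum of at most $2r$ earlier terms, repetitions allowed. This excludes at most $r(2m+1)^{2r}$ values. Hence there is a power of two $q>r\max_j\nu_j$ with $\log q=O(r\log d)$. For $0\le\omega<q$, let $\m Z(\omega)$ have diagonal entries $e^{2\pi\mathrm i\nu_j\omega/q}$.

Truncate $\m F_{\m Z}$ to
\[
\m F^{(r)}_{\m Z}=\Big[\,\m I\quad\sum_{j=1}^r\m U_{12}\m Z(\m D\m Z)^{j-1}\Big],
\]
with error at most $2^{1-r}$. Let $\m F$ stack the $q$ matrices $q^{-1/2}\m F^{(r)}_{\m Z(\omega)}$. Define $\m E$ from $\m E_{\m Z}$ in the same way. Everything proved below for $\m F$ also holds for $\m E$, with $\m U^H$ and $\m Z^H$ in place of $\m U$ and $\m Z$.

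As functions of $\omega$, terms of different degrees in $\m Z$ have disjoint sets of frequencies, so they are orthogonal. Unitarity of $\m U$ gives $\|\m U_{12}\m Z\m w\|^2=\|\m w\|^2-\|\m D\m Z\m w\|^2$. The sum over degrees therefore telescopes:
\[
\|\m F\m y\|^2=\|\m y\|^2-\frac1q\sum_\omega\|(\m D\m Z(\omega))^r\m y_2\|^2 .
\]
Thus $(1-4^{-r})\m I\preceq\m F^H\m F\preceq\m I$. Let $\m S$ be the direct sum of the $\m S_{\m Z(\omega)}$. By \eqref{eq:inter} we have $\|\m S\m E-\m F\m U\|\le2^{2-r}$, and hence
\begin{equation}\label{eq:step}
\|\m F^H\m S\m E-\m U\|\le2^{2-r}+4^{-r}.
\end{equation}

\emph{Step 4: circuits for the near-isometries.} Write $\m F=(\boldsymbol\Phi\otimes\m I)\widehat{\m F}$, where $\boldsymbol\Phi$ is the unitary Fourier matrix of order $q$ and $\widehat{\m F}$ stacks the Fourier coefficients of $\omega\mapsto\m F^{(r)}_{\m Z(\omega)}$. A row of frequency zero has one nonzero entry, equal to one. Every other nonzero row belongs to the frequency of a unique multiset, of some size $j\le r$. The rightmost factor of $\m U_{12}\m Z(\m D\m Z)^{j-1}$ is $\m Z$. So the row is supported on the columns whose indices occur in that multiset, and there are at most $j$ of them.

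On the support of such a row, set $\m M'=j^{-1/2}$ and $\m M''=j^{1/2}\widehat{\m F}/2$ entrywise, using $j=1$ for frequency zero. Set both matrices to zero elsewhere. The rows of $\m M'$ have norm at most one. The first $d-m$ columns of $\m M''$ have norm $1/2$. By Parseval's identity, each remaining column has squared norm at most
\[
\frac14\sum_{j\ge1}j\,4^{-(j-1)}=\frac49 .
\]
Hence P A.3 realizes $\widehat{\m F}/2$. The radix-two fast Fourier transform realizes $\boldsymbol\Phi$ in depth $\log_2q$. So $\m M=\m F/2$ is realized in depth $O(r\log d)$.

It remains to remove the factor $1/2$. Let $\m V$ be the unitary matrix of this circuit on all its lines, and let $\m P_0$ and $\m P_1$ project onto the lines of its input and output ports. The product
\[
\m V(\m I-2\m P_0)\m V^H(2\m P_1-\m I)\m V
\]
is again a circuit, since each reflection takes one layer. Expanding it shows that its transfer matrix is
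\[
3\m M-4\m M\m M^H\m M=\m F+\tfrac12\m F(\m I-\m F^H\m F),
\]
which is within $4^{-r}$ of $\m F$.

\emph{Step 5: recursion.} Connect in series the circuit for $\m E$, then $q$ parallel copies of the layout for dimension $d-m$, set to approximate the $\m S_{\m Z(\omega)}$, and finally the reversed circuit for $\m F$. The layout depends only on $d$ and $r$. All factors are contractions, so their errors add. By \eqref{eq:step}, the error increases by at most $2^{2-r}+3\cdot4^{-r}\le7\cdot2^{-r}$. The depth increases by $O(r\log d)$, as required.
\end{proof}

\section*{Appendix B.}

We prove Proposition~\ref{prop:synth}. Let $\mathcal K$ be the set of real $k\times k$ contractions, and put $\delta=\eta/12$ and $N=k^2$.

\emph{Step 1: real circuits.} Every $\m X\in\mathcal K$ is a block of the orthogonal matrix
\[
\begin{bmatrix}\m X&(\m I-\m X\m X^T)^{1/2}\\(\m I-\m X^T\m X)^{1/2}&-\m X^T\end{bmatrix}.
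\]
Apply Lemma~\ref{lem:unitary} in dimension $2k$, with $r=O(\log(\eta^{-1}\log k))$ chosen to make the error at most $\delta$, and keep only the ports of this block.

Replace each complex line by its real and imaginary parts. A unitary gate becomes an element of $SO(4)$, which is a product of six rotations in a fixed sequence of coordinate planes. Using only the real parts as ports replaces the transfer matrix by its real part, and this does not increase the distance to $\m X$. We obtain a real layout of depth $O(r\log^2k)$ whose transfer matrices $\m M(\theta)$, indexed by the vector of angles $\theta$, come within $\delta$ of every member of $\mathcal K$.

\emph{Step 2: continuity.} The convex body $\mathcal K$ is homeomorphic to an $N$-simplex. Take a triangulation whose simplices have diameter at most $\delta$ in operator norm, and pass to its barycentric subdivision. Color each vertex by the dimension of the face of which it is the barycenter. The vertices of any simplex then have distinct colors in $\{0,\dots,N\}$.

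Let $\mu_j(\m X)$ be the barycentric coordinate of $\m X$ at the vertex of color $j$ in a simplex containing it, or zero if there is no such vertex. These functions are continuous and sum to one. Put $\sigma=\delta/(N+1)$. The set $\{\mu_j\ge\sigma\}$ is a finite disjoint union of closed pieces, one for each vertex $\m X_0$ of color $j$, and each piece lies within $\delta$ of its vertex. On that piece, define $\theta_j$ to be a constant vector with $\|\m M(\theta_j)-\m X_0\|\le\delta$. By the Tietze theorem, $\theta_j$ extends continuously to $\mathcal K$. Set
\[
\lambda_j=\frac{\mu_j+\sigma}{1+\delta},\qquad
\Psi(\m X)=\sum_{j=0}^N\lambda_j(\m X)\,\m M(\theta_j(\m X)).
\]
The weights are positive and sum to one. The terms with $\mu_j\ge\sigma$ are within $2\delta$ of $\m X$. The other terms have total weight at most $2\delta$ and are within $2$ of $\m X$. Hence
\[
\|\Psi(\m X)-\m X\|\le6\delta=\eta/2 .
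\]
By P A.4, $\Psi(\m X)$ is realized on one real layout with additional depth $O(\log k)$. The angles in the splitting and merging trees are continuous functions of the weights, because all the weights are positive.

\emph{Step 3: exactness.} The matrix $\m X/k$ is realized continuously in depth $O(\log k)$. Split each input into $k$ branches of amplitude $k^{-1/2}$. Rotate branch $a$ of input $b$ against a fresh line through the angle $\arccos\m X_{a,b}$. Then merge the $a$-th branches with weights $k^{-1/2}$.

Put $\zeta=\eta/2$, and define
\[
\m X^{(0)}=\m X,\qquad \m X^{(j+1)}=\big(\m X^{(j)}-\Psi(\m X^{(j)})\big)/\zeta .
\]
These matrices lie in $\mathcal K$ and depend continuously on $\m X$. Choose $l=O(\log k)$ with $\zeta^lk\le\zeta$. Then
\[
(1-\eta)\m X=\sum_{j<l}(1-\eta)\zeta^j\,\Psi(\m X^{(j)})+(1-\eta)\zeta^lk\cdot\frac{\m X^{(l)}}k .
\]
The coefficients do not depend on $\m X$. Since $1-\eta\le(1-\zeta)^2$, their sum is at most $(1-\eta)/(1-\zeta)+\zeta\le1$. A final application of P A.4 completes the proof. \qed

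\section*{Appendix C.}

We prove Proposition~\ref{prop:upper}. Write
\[
\widetilde{\m J}=\m W^{1/2}\m J\m W^{1/2}=\m I+\sum_n\m C_n ,
\]
where $\m C_n$ is p.s.d., has norm at most $\kappa$, is supported on $\B(f_n)$, and is known to $f_n$. One multiplication by $\widetilde{\m J}$ takes two rounds. The shifted Chebyshev polynomial of degree $r$ gives a polynomial $p$ of degree $r-1$ with
\[
|1-\lambda p(\lambda)|\le2\gamma^r\le\epsilon\qquad\text{for }1\le\lambda\le\kappa .
\]
Thus $(1-\epsilon)\widetilde{\m J}^{-1}\preceq p(\widetilde{\m J})\preceq(1+\epsilon)\widetilde{\m J}^{-1}$. Applying $p(\widetilde{\m J})$ to $\m W^{1/2}\m A^T\m R^{-1}\m y$ or to $\m e_i$, and rescaling, proves the first claim.

The number $W_i\,p(\widetilde{\m J})_{i,i}$ depends only on the matrices $\m C_n$ within distance $2r$ of node $i$. There are $\exp(O(r))$ of these. Flooding each $\m C_n$ to that distance proves the second claim for analog schemes.

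For the third claim, form $\bxi=\m u_0+\sum_n\m C_n^{1/2}\m u_n$, where the vectors $\m u_0$ and $\m u_n$ consist of independent random signs drawn locally. Its covariance is $\widetilde{\m J}$. The vector $\m w=p(\widetilde{\m J})\bxi$ therefore has covariance between $(1-\epsilon)^2\widetilde{\m J}^{-1}$ and $(1+\epsilon)^2\widetilde{\m J}^{-1}$. Each coordinate is a linear combination of independent signs, so $\mathbb Ew_i^4\le3(\mathbb Ew_i^2)^2$. Averaging $W_iw_i^2$ over $\lceil\epsilon^{-2}\rceil$ independent runs gives relative error $O(\epsilon)$.

Finally, consider finite precision. The roots of $1-\lambda p(\lambda)$ are at least one, so the coefficients of $p$ are at most $2^r$ in absolute value. The absolute row sums of $\widetilde{\m J}$ are $O(\kappa)$. With Horner's rule, all intermediate values and all amplification factors of rounding errors are thus at most $\kappa^{O(r)}$. Since $(\widetilde{\m J}^{-1})_{i,i}\ge1/\kappa$ and $\epsilon\ge e^{-r}$, it suffices to transmit each number with $O(r\log\kappa)$ bits, both for flooding and for sampling. \qed

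\end{document}
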